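# A POLYNOMIAL-TIME NEWTON METHOD FOR LOCAL MINIMIZATION IN $\ell_q$-REGULARIZED QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a possibly indefinite quadratic function plus a weighted $\ell_q$ term, $0<q<1$, under linear equations and sign constraints. The quadratic function is assumed to be bounded below on the feasible set. The class contains $\ell_q$-regularized least squares and the linearly constrained sparse Markowitz models. Its global minimization is strongly NP-hard, and the known complexity bounds for descent methods are polynomial in $1/\epsilon$ and certify only approximate stationarity. We prove that, for each fixed rational $q$, a strict local minimizer that is no worse than a given feasible point can be computed, with its exact support and to relative accuracy $\epsilon$, in time polynomial in the size of the rational input and in $\log(1/\epsilon)$. The proof rests on a dichotomy for the objective $F$. Along any line on which $F$ takes a value below a level $v$ at a point with a given support, either a sparser point of value at most $v$ lies where the line leaves the orthant, or $-2\log(v-F)$ is a self-concordant barrier with parameter $6$. This leads to a Newton method whose iteration bound involves no Lipschitz constant or condition number. Finally, we show that local minimization becomes CLS-hard, even for a convex quadratic term, if general box constraints are allowed or the $\ell_q$ term is smoothed.

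**Key words.** non-Lipschitz programming, sparse optimization, local minimizer, polynomial-time algorithm, self-concordance

**AMS subject classifications.** 90C26, 90C60, 90C53, 65K05

## 1. Introduction.

This paper concerns the non-Lipschitz program

$$
\begin{aligned}
&\min\quad F(x):=f(x)+\Phi(x),\qquad \Phi(x):=\sum_{i=1}^n\lambda_i|x_i|^q,\\
&\ \text{s.t.}\quad\ Ax=b,\quad x_i\ge 0\ \ (i\in\mathcal P),
\end{aligned}\tag{1.1}
$$

where $f(x)=\frac12x^TQx+r^Tx$ with $Q$ symmetric, $\lambda_i>0$, $0<q<1$, and $\mathcal P\subseteq\{1,\dots,n\}$. The matrix $Q$ may be indefinite, and the constraints may be absent. We write $\mathcal F$ for the feasible set and make one standing assumption.

*Assumption* 1.1. There is $f_{\rm low}\in\mathbb R$ such that $f\ge f_{\rm low}$ on $\mathcal F$.

Problem (1.1) includes $\ell_q$-regularized least squares [9] and sparse portfolio selection [5]. After a change of variables, it also includes edge-preserving restoration with an anisotropic $\ell_q$ gradient penalty (see [19] and section 4).

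Finding a global minimizer is strongly NP-hard [6, 12]. Finding *some* local minimizer is trivial. The origin is one whenever it is feasible, and so is every basic feasible solution. The meaningful local problem is therefore the one that descent methods attempt:

> Given a feasible point $x^0$, compute a local minimizer $x^*$ with $F(x^*)\le F(x^0)$.

In applications $x^0$ is typically the solution of a convex relaxation or the output of a heuristic.

Chen, Guo, Lu, and Ye [7] developed an augmented Lagrangian method for a larger class of problems. It uses a known feasible point to keep the augmented Lagrangian below a fixed level $\Upsilon$, and it was compared with the interior point method of [5] on two instances of (1.1). The guarantees in [7] concern KKT accumulation points and carry no complexity bound.

The available complexity bounds are polynomial in the reciprocal of the tolerance. Ge, Jiang, and Ye [12] gave a fully polynomial approximation scheme for KKT points when $f=0$. Bian, Chen, and Ye [3] reach scaled first-order and second-order stationarity in $O(\epsilon^{-2})$ and $O(\epsilon^{-3/2})$ iterations, respectively. Related bounds for portfolio models, linear constraints, and higher-order methods appear in [5, 14, 8]. Several of these results allow nonquadratic $f$, but none certifies that a local minimizer lies near the output. Newton-type methods for $\ell_q$ problems converge fast locally [21, 22], with no polynomial bound on the time needed to reach that regime.

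Results on quadratic programming suggest that a bound in $\log(1/\epsilon)$ should not be expected. Approximating a local minimizer of a quadratic function over a polytope is NP-hard [1]. Computing a KKT point over a box is complete for the class CLS [11], which captures gradient descent with exponentially small tolerances. According to [23], this persists with two negative eigenvalues, whereas one negative eigenvalue permits local minimization in polynomial time. The Hessian of $F$ can have any number of negative eigenvalues.

We show that the local problem for (1.1) is nevertheless tractable. Under Assumption 1.1, the results are as follows.

- We find a self-concordant barrier hidden in (1.1). Take a line through a point of value less than $v$, along which the support and signs are locally fixed. Either the line leaves the orthant at a point of value at most $v$, or $-2\log(v-F)$ is a self-concordant barrier on it with parameter $6$ (Theorem 2.1).
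- We give a Newton method that approximates a strict local minimizer of value less than any prescribed $\Upsilon>F(x^0)$. It finds the exact support and achieves relative accuracy $\epsilon$ in every nonzero entry. With $\eta=\Upsilon-F(x^0)$ and $\Delta=\Upsilon-f_{\rm low}$, it needs
$$O\Big(\log\frac\Delta\eta+n\log\Big(n+\log\frac{\Delta}{\eta\epsilon}\Big)\Big)$$
iterations, and the implied constant is absolute (Theorem 3.1).
- For fixed rational $q$ and rational input, we obtain the guarantee $F(x^*)\le F(x^0)$ in time polynomial in the bit size of the input and in $\log(1/\epsilon)$ (Theorem 3.2). To our knowledge, no such result was known even for unconstrained $\ell_q$-regularized least squares.
- We show that local minimization is CLS-hard, even for convex $f$, if the constraints are replaced by a general box or if $|x_i|^q$ is replaced by $(1+|x_i|)^q$ (Theorem 4.1). Smoothing away the non-Lipschitz singularity can thus turn a tractable problem into a hard one.

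Several ingredients have precedents. The nondegeneracy of local minimizers of $\ell_q$-regularized least squares is shown in [15], and support shrinking is used in [16]. Ahmadi and Zhang [2] find local minimizers of cubic polynomials in polynomial time, using the fact that their Hessians are affine. Our Hessians are concave along lines, and the objective value must also be controlled. The barrier estimate combines Güler's root factorization for hyperbolic barriers [13] with the compatibility inequality of Nesterov and Nemirovskii [18]. Running a convex method until it exhibits a useful witness of nonconvexity is an idea of Carmon et al. [4]. Here each witness removes a variable.

Section 2 characterizes local minimizers and establishes the barrier property. Section 3 presents the method and its complexity. Section 4 treats applications and the hardness result.

### 1.1. Notation and terminology.

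Let $\|\cdot\|$ be the Euclidean norm and $\|\cdot\|_\infty$ the maximum norm. For $x\in\mathcal F$, let $I(x):=\{i\mid x_i\ne0\}$, and define the *cell* of $x$ and its direction space by

$$
\mathcal C(x):=\{y\mid Ay=b,\ \operatorname{sign}(y)=\operatorname{sign}(x)\},\qquad
T(x):=\{d\mid Ad=0,\ d_i=0\ \ \forall i\notin I(x)\}.
$$

The closure of a cell lies in $\mathcal F$, and $F$ is smooth on each cell. We denote the gradient and Hessian at $x$ of this restriction by $g$ and $H$, and use them only on $T(x)$. For $d\in T(x)$, we write $d/x$ for the vector $(d_i/x_i)_{i\in I(x)}$. We also set

$$\omega(t):=t-\log(1+t),\qquad \omega_*(t):=-t-\log(1-t).$$

## 2. Optimality conditions and a hidden barrier.

In this section we study $F$ along lines. Fix $x\in\mathcal F$ and $0\ne d\in T(x)$. Put $u:=d/x$ and $w_i:=\lambda_i|x_i|^q$. The point $x+td$ belongs to $\mathcal C(x)$ exactly when $t$ lies in the open interval

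$$J:=\{t\mid 1+tu_i>0\ \ \forall i\in I(x)\}.$$

On $J$ we have

$$h(t):=F(x+td)=f(x+td)+\sum_{i\in I(x)}w_i(1+tu_i)^q .$$

Since $f$ is quadratic, with $k_q:=q(1-q)(2-q)(3-q)>0$ we obtain

$$
\begin{aligned}
h^{(4)}(t)&=-k_q\sum_{i\in I(x)}w_iu_i^4(1+tu_i)^{q-4}<0,\\
h^{(5)}(t)&=(4-q)k_q\sum_{i\in I(x)}w_iu_i^5(1+tu_i)^{q-5}.
\end{aligned}\tag{2.1}
$$

**Definition 2.1.** *The* chord *through $x$ in direction $d$ is the closure of $\{x+td\mid t\in J\}$. Its* endpoints *are the one or two points corresponding to the finite ends of $J$. The chord is $v$-*trapped *if $F>v$ at each endpoint.*

Every endpoint $y$ is feasible and satisfies $\dim T(y)<\dim T(x)$, because $T(y)\subseteq T(x)$ and $d\notin T(y)$. If $J$ has an infinite end, then $h\to\infty$ at that end by Assumption 1.1.

We first record that local minimality can be decided within a cell. For least squares, compare [15].

**Proposition 2.1.** *For $x\in\mathcal F$, the following are equivalent:*

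(i) *$x$ is a local minimizer of $F$ on $\mathcal C(x)$;*

(ii) *$g^Td=0$ and $d^THd>0$ for every nonzero $d\in T(x)$;*

(iii) *$x$ is a strict local minimizer of problem* (1.1).

*Proof.* Clearly (iii) implies (i). Under (i), we have $h'(0)=0$ and $h''(0)\ge0$. If $h''(0)=0$, minimality forces $h'''(0)=0$ and $h^{(4)}(0)\ge0$, contrary to (2.1). Hence (ii) holds.

Assume (ii), so that $x$ is a strict local minimizer on its cell. Let $Z$ be the complement of $I(x)$. The linear map $d\mapsto d_Z$ on $\ker A$ has kernel $T(x)$. Therefore there is $\kappa$ such that every $y\in\mathcal F$ can be written as

$$y=x+d+d',\qquad d\in T(x),\qquad \|d'\|\le\kappa\|y_Z\|.$$

The function $f(y)+\sum_{i\in I(x)}\lambda_i|y_i|^q$ is Lipschitz near $x$, say with constant $K$. For $y$ near $x$ it follows that

$$F(y)-F(x)\ge\big[F(x+d)-F(x)\big]+\Big[\sum_{i\in Z}\lambda_i|y_i|^q-K\kappa\|y_Z\|\Big].$$

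Both brackets are nonnegative, the second because $q<1$. They vanish only if $d=0$ and $y_Z=0$, respectively. This proves (iii). ☐

In particular, $x$ is a strict local minimizer whenever $T(x)=\{0\}$. The next lemma is the source of the convexity that we use.

**Lemma 2.1.** *Let $F(x)<v$, and suppose that the chord through $x$ in direction $d$ is $v$-trapped. Then there are $\alpha<0<\beta$ in $J$ and a smooth, positive, concave function $p$ on $J$ such that*

$$v-h(t)=(t-\alpha)(\beta-t)\,p(t),\qquad t\in J,\tag{2.2}$$

$$|p'''(t)|\le4\,|p''(t)|\max_{i\in I(x)}\frac{|u_i|}{1+tu_i},\qquad t\in J.\tag{2.3}$$

*Proof.* We have $h(0)<v$, and $h>v$ near both ends of $J$. Choose $\alpha<0<\beta$ in $J$ with $h(\alpha)=h(\beta)=v$. Let $p(t):=h[\alpha,\beta,t]$ be the second divided difference. Newton's interpolation formula gives (2.2). The Hermite–Genocchi formula [10] gives

$$p(t)=\int_\Sigma h''(\tau)\,d\theta_1d\theta_2,\qquad \tau:=\theta_1\alpha+\theta_2\beta+\theta_3t,$$

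where $\Sigma=\{\theta_1,\theta_2\ge0,\ \theta_1+\theta_2\le1\}$ and $\theta_3=1-\theta_1-\theta_2$. Differentiating, we get

$$p''(t)=\int_\Sigma\theta_3^2\,h^{(4)}(\tau)\,d\theta_1d\theta_2,\qquad p'''(t)=\int_\Sigma\theta_3^3\,h^{(5)}(\tau)\,d\theta_1d\theta_2 .$$

By (2.1), $p$ is concave. By (2.2), it is positive near both ends of $J$. Hence it is positive on all of $J$.

Since $\alpha,\beta\in J$, we have $1+\tau u_i\ge\theta_3(1+tu_i)$. Comparing the two sums in (2.1) term by term yields

$$\theta_3|h^{(5)}(\tau)|\le4\,|h^{(4)}(\tau)|\max_{i\in I(x)}\frac{|u_i|}{1+tu_i}.$$

Multiply by $\theta_3^2$ and integrate. As $h^{(4)}$ has constant sign, this gives (2.3). ☐

For a level $v$, define $\psi_v:=-2\log(v-F)$ wherever $F<v$.

**Theorem 2.1.** *Under the assumptions of Lemma* 2.1, *the set $\{t\in J\mid h(t)<v\}$ is the interval $(\alpha,\beta)$. On this interval, $\varphi(t):=\psi_v(x+td)$ tends to $\infty$ at both ends and satisfies*

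$$\varphi''>0,\qquad|\varphi'''|\le2(\varphi'')^{3/2},\qquad(\varphi')^2\le6\varphi''.\tag{2.4}$$

*Moreover,*

$$\varphi''(0)>2\|d/x\|_\infty^2.\tag{2.5}$$

*Proof.* The description of the interval and the behavior at its ends follow from (2.2) and $p>0$. For $t\in(\alpha,\beta)$, put

$$a_1:=\frac1{t-\alpha},\qquad a_2:=\frac1{\beta-t},\qquad a_3:=\frac{p'}p,\qquad c:=-\frac{p''}p\ge0,\qquad R^2:=a_1^2+a_2^2+a_3^2 .$$

Taking logarithms in (2.2) and differentiating, we obtain

$$
\begin{aligned}
\tfrac12\varphi'&=-a_1+a_2-a_3,\\
\tfrac12\varphi''&=R^2+c=:N^2,\\
\tfrac12\varphi'''&=-2a_1^3+2a_2^3-2a_3^3-3a_3c-p'''/p .
\end{aligned}
$$

Thus $\varphi''>0$ and $(\varphi')^2\le12R^2\le6\varphi''$.

If $u_i\neq0$, then $|u_i|/(1+tu_i)$ is the reciprocal of the distance from $t$ to $-1/u_i$, a point outside $J$. Therefore

$$\max_{i\in I(x)}\frac{|u_i|}{1+tu_i}<\max\{a_1,a_2\}.$$

At $t=0$, this proves (2.5). Together with (2.3) and the Cauchy–Schwarz inequality, it also gives

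$$
\begin{aligned}
\tfrac12|\varphi'''|&\le2R^3+\big(3|a_3|+4\max\{a_1,a_2\}\big)c\\
&\le2R^3+5Rc=R(5N^2-3R^2)\le\tfrac{10\sqrt5}{9}N^3<\tfrac52N^3 .
\end{aligned}
$$

Hence $|\varphi'''|\le5(\varphi''/2)^{3/2}\le2(\varphi'')^{3/2}$. ☐

The theorem describes the landscape of (1.1) below the values attained on the boundary of a cell.

**Corollary 2.1.** *Let $\mathcal C$ be a cell of positive dimension, and suppose that $F>v$ on its relative boundary. If $S:=\{x\in\mathcal C\mid F(x)<v\}$ is nonempty, then $S$ is convex and $\psi_v$ is a self-concordant barrier for $S$ with parameter $6$. The restriction of $F$ to $S$ has exactly one stationary point, which is a strict local minimizer of problem* (1.1).

*Proof.* Every chord is $v$-trapped. By Theorem 2.1, $S$ meets each line in an interval, and (2.4) holds in every direction. The set $S$ is bounded by Assumption 1.1, and $F=v$ on its relative boundary. So $\psi_v$ is a strictly convex barrier with a unique stationary point, which is its minimizer. The functions $F$ and $\psi_v$ have the same stationary points and minimizers in $S$. Now apply Proposition 2.1. ☐

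## 3. A Newton method for problem (1.1).

Checking the hypothesis of Corollary 2.1 would require a global minimization over the boundary of a cell. The method below avoids this by inspecting at most two chords per iteration. If one of them is not trapped, it moves to an endpoint and the dimension drops. Otherwise the inequalities of convex Newton theory hold on the only lines where the analysis needs them.

Fix $\epsilon\in(0,\frac12]$. Let $x\in\mathcal F$ with $T(x)\neq\{0\}$, and let $s:=v-F(x)>0$. On $T(x)$, the gradient of $\psi_v$ is $2g/s$ and its Hessian is

$$B:=\frac2sH+\frac2{s^2}gg^T.\tag{3.1}$$

The *curvature condition* at $x$ is

$$d^TBd>\frac1n\|d/x\|^2\qquad\text{for all nonzero }d\in T(x).\tag{3.2}$$

By (2.5), any direction that violates (3.2) spans a chord that is not $v$-trapped.

When (3.2) holds, put $\|d\|_B:=(d^TBd)^{1/2}$. The *Newton direction* $d_{\rm N}\in T(x)$ is defined by $d^TBd_{\rm N}=-(2/s)g^Td$ for all $d\in T(x)$. The *Newton decrement* and the *stopping threshold* are

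$$\delta:=\|d_{\rm N}\|_B,\qquad\bar\delta:=\min\Big\{\frac\epsilon{4n},\ \frac{s}{128n^2\Phi(x)}\Big\}.$$

By the Cauchy–Schwarz inequality,

$$|g^Td|\le\frac s2\,\delta\,\|d\|_B\quad(d\in T(x)),\qquad g^Td_{\rm N}=-\frac s2\delta^2.\tag{3.3}$$

In the algorithm, to *jump along a chord* means to replace $x$ by an endpoint at which $F\le v$ and return to step (1).

**Algorithm 3.1.** Choose $x^0\in\mathcal F$, $\Upsilon>F(x^0)$, and $\epsilon\in(0,\frac12]$. Set $x=x^0$.

(1) If $T(x)=\{0\}$, return $x$. Otherwise set $v=(F(x)+\Upsilon)/2$, $z^0=x$, and $j=0$.

(2) If (3.2) fails at $z^j$, jump along the chord through $z^j$ in a violating direction.

(3) Compute the Newton direction $d^j$, the decrement $\delta_j$, and the threshold $\bar\delta_j$ at $z^j$. If $\delta_j\le\bar\delta_j$, return $z^j$.

(4) If the chord through $z^j$ in direction $d^j$ is not $v$-trapped, jump along it. Otherwise set
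$$z^{j+1}=z^j+\frac{d^j}{1+\delta_j}.$$

(5) If $j=0$ and $\delta_0>\frac14$, set $x=z^1$ and go to step (1). If $j\ge1$ and the chord through $z^{j-1}$ and $z^{j+1}$ is not $v$-trapped, jump along it. In all other cases set $j\leftarrow j+1$ and go to step (2).

*Remark.* An *iteration* is one entry into step (2). A *round* runs from one execution of step (1) to the next, or to termination. Symmetric Gaussian elimination either verifies (3.2) or produces a violating direction. After redundant equations are removed from $Ax=b$, an iteration therefore costs $O(n^3)$ arithmetic operations and $O(n)$ evaluations of powers. A jump may increase $F$, but all iterates stay below $\Upsilon$, as in [7]. The method does not use $f_{\rm low}$.

We need three lemmas. The first contains the usual bounds for a damped Newton step, restricted to trapped chords.

**Lemma 3.1.** *Suppose that $F(x)<v$ and that* (3.2) *holds at $x$.*

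(i) *If $\delta>0$ and the chord in direction $d_{\rm N}$ is $v$-trapped, then $x^+:=x+d_{\rm N}/(1+\delta)$ lies in $\mathcal C(x)$, $F(x^+)<v$, and*
$$\psi_v(x^+)\le\psi_v(x)-\omega(\delta).$$

(ii) *Let $\delta<1$, and let $y\in\mathcal C(x)\setminus\{x\}$ satisfy $F(y)<v$. If the chord through $x$ and $y$ is $v$-trapped, then*
$$\psi_v(y)\ge\psi_v(x)-\omega_*(\delta).$$

*Proof.* Let $\varphi$ be as in Theorem 2.1, and put $\varrho:=\sqrt{\varphi''(0)}=\|d\|_B$. By (2.4) and [17, Theorems 4.1.5, 4.1.7, and 4.1.8], the interval $(\alpha,\beta)$ contains every $t$ with $|t|\varrho<1$, and

$$\omega(|t|\varrho)\le\varphi(t)-\varphi(0)-t\varphi'(0)\le\omega_*(|t|\varrho).$$

The lower bound holds on $(\alpha,\beta)$ and the upper bound holds for $|t|\varrho<1$.

For (i), take $d=d_{\rm N}$, so that $\varrho=\delta$ and $\varphi'(0)=-\delta^2$. Use the upper bound at $t=1/(1+\delta)$.

For (ii), take $d=y-x$. Then $1\in(\alpha,\beta)$, and $|\varphi'(0)|\le\delta\varrho$ by (3.3). Hence $\varphi(1)-\varphi(0)\ge\omega(\varrho)-\delta\varrho\ge-\omega_*(\delta)$. ☐

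The second lemma justifies the stopping test. It makes no assumption about trapped chords.

**Lemma 3.2.** *Suppose that $s=v-F(x)>0$ and that* (3.2) *holds at $x$. Let*

$$E:=\{x+d\mid d\in T(x),\ \|d\|_B\le4\bar\delta\}.$$

*Then $E\subseteq\mathcal C(x)$, and $|y_i-x_i|\le\epsilon|x_i|$ for all $y\in E$ and all $i$. Furthermore:*

(i) *If $\delta\le\bar\delta$, then $F\ge F(x)+s\bar\delta^2$ on the relative boundary of $E$.*

(ii) *If $\delta>\bar\delta$ and $d$ is a positive multiple of $d_{\rm N}$ with $\bar\delta/2\le\|d\|_B\le\bar\delta$, then $F(x+d)\le F(x)-s\bar\delta^2/10$.*

*Proof.* Let $\varrho:=\|d\|_B\le4\bar\delta$. By (3.2), $\|d/x\|_\infty\le\sqrt n\varrho\le\epsilon\le\frac12$. This proves the first assertion.

The third derivative of $(1+t)^q$ is at most $4$ in absolute value for $|t|\le\frac12$. Taylor's theorem therefore gives

$$\big|F(x+d)-F(x)-g^Td-\tfrac12d^THd\big|\le\Phi(x)\|d/x\|_\infty^3\le\frac{s\varrho^3}{128\,\bar\delta}.$$

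By (3.1) and (3.3),

$$\frac s2\Big(1-\frac{\delta^2}2\Big)\varrho^2\le d^THd\le\frac s2\varrho^2 .$$

In case (i), take $\varrho=4\bar\delta$ and note that $\delta\le\frac18$. Then

$$F(x+d)-F(x)\ge s\varrho^2\Big(-\frac18+\frac14\cdot\frac{127}{128}-\frac1{32}\Big)\ge\frac{s\varrho^2}{16}=s\bar\delta^2.$$

In case (ii), we have $g^Td=-s\delta\varrho/2$, and so

$$F(x+d)-F(x)\le s\varrho\bar\delta\Big(-\frac12+\frac14+\frac1{128}\Big)\le-\frac{s\bar\delta^2}{10}.\qquad ☐$$

The third lemma is elementary. Its error term will absorb rounding errors in subsection 3.1.

**Lemma 3.3.** *If $0<\delta\le\frac14$, $\delta'\ge0$, and $\omega(\delta')\le\omega_*(\delta)-\omega(\delta)+0.08\,\delta^3$, then $2\delta'\le(2\delta)^{3/2}$.*

*Proof.* We have

$$\omega_*(\delta)-\omega(\delta)=2\Big(\frac{\delta^3}3+\frac{\delta^5}5+\cdots\Big)\le\frac{32}{45}\delta^3.$$

Thus $\omega(\delta')\le0.8\,\delta^3<\omega(\frac14)$, and so $\delta'<\frac14$. It follows that $\omega(\delta')\ge\delta'^2/(2+2\delta')\ge0.4\,\delta'^2$. Therefore $\delta'^2\le2\delta^3$. ☐

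We can now bound the number of iterations in exact arithmetic.

**Theorem 3.1.** *Suppose that Assumption* 1.1 *holds. Put*

$$\eta:=\Upsilon-F(x^0),\qquad\Delta:=\Upsilon-f_{\rm low},\qquad\nu:=\dim T(x^0),\qquad\Gamma:=\frac{2^{\nu+8}n^2\Delta}{\eta\,\epsilon}.$$

*Algorithm* 3.1 *stops after at most*

$$150\log\frac{2^\nu\Delta}{\eta}+(\nu+1)\big(2+\log_{3/2}\log_2\Gamma\big)$$

*iterations. Its output $x$ is feasible, and there is a strict local minimizer $x^*$ of problem* (1.1) *with*

$$\operatorname{sign}(x^*)=\operatorname{sign}(x),\qquad|x_i^*-x_i|\le\epsilon|x_i|\ \ \forall i,\qquad F(x^*)\le F(x)<\Upsilon.\tag{3.4}$$

*Proof.* By Lemma 3.1(i), the points $z^j$ of a round lie in one cell and have strictly decreasing values. In particular, $z^{j+1}\ne z^{j-1}$. The algorithm is thus well defined, and all iterates are feasible with $F<\Upsilon$.

If it stops in step (1), take $x^*=x$ and use Proposition 2.1. If it stops in step (3), let $x^*$ minimize $F$ on the ellipsoid $E$ of Lemma 3.2. By Lemma 3.2(i), $x^*$ lies in the relative interior of $E$. Proposition 2.1 then gives (3.4).

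To count iterations, call a round *short* if it ends through the first clause of step (5). A short round has one iteration. Every other round ends with a jump or with termination. Each jump lowers the dimension of the cell, so there are at most $\nu$ jumps and at most $\nu+1$ rounds that are not short.

*Short rounds.* For a round that starts at $x$, let

$$\sigma:=\tfrac12\big(\Upsilon-F(x)\big)=\Upsilon-v=v-F(x),$$

and let $\sigma'$ be the corresponding number for the next round. Initially $\sigma=\eta/2$, and always $\sigma\le\Delta/2$. A jump lands at a value at most $v$, so in that case $\sigma'\ge\sigma/2$. In a short round, Lemma 3.1(i) gives $v-F(z^1)\ge\sigma e^{\omega(1/4)/2}$, whence

$$\sigma'\ge\sigma\,\frac{1+e^{\omega(1/4)/2}}2\ge\sigma e^{\omega(1/4)/4}\ge\sigma e^{1/150}.$$

It follows that there are at most $150\log(2^\nu\Delta/\eta)$ short rounds, and that $\sigma\ge2^{-\nu-1}\eta$ throughout. Since $s\ge\sigma$ and $\Phi\le\Delta$ at every $z^j$, we also have $\bar\delta_j\ge1/\Gamma$.

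*Other rounds.* Call iteration $j$ *completed* if it ends with $j\leftarrow j+1$. If iteration $0$ is completed, then $\delta_0\le\frac14$. Suppose that iteration $j\ge1$ is completed and that $\delta_{j-1}\le\frac14$. Both Newton chords and the chord through $z^{j-1}$ and $z^{j+1}$ are trapped. Lemma 3.1 gives

$$\psi_v(z^{j-1})-\omega_*(\delta_{j-1})\le\psi_v(z^{j+1})\le\psi_v(z^{j-1})-\omega(\delta_{j-1})-\omega(\delta_j).\tag{3.5}$$

By Lemma 3.3, $2\delta_j\le(2\delta_{j-1})^{3/2}$. By induction, every completed iteration satisfies

$$2/\Gamma<2\delta_j\le2^{-(3/2)^j},$$

and hence $j<\log_{3/2}\log_2\Gamma$. The round therefore has at most $2+\log_{3/2}\log_2\Gamma$ iterations. Adding the two counts completes the proof. ☐

### 3.1. Implementation in rational arithmetic.

In this subsection $q$ is a fixed rational number. The data of (1.1), a valid bound $f_{\rm low}$, the point $x^0\in\mathcal F$, and $\epsilon$ are rational and given in binary. Powers $|t|^q$ of rational numbers can be approximated in polynomial time by bisection. We use the standard polynomial bounds for rational linear algebra and for finding a vertex of a polytope [20].

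Errors in the powers can be interpreted as changes in the weights. Given a rational $x\in\mathcal F$ and $\chi\in(0,\frac12]$, choose rational numbers $\tilde w_i$ with

$$|\tilde w_i-w_i|\le\chi w_i,\qquad w_i=\lambda_i|x_i|^q,\qquad i\in I(x).$$

Replace each such $\lambda_i$ by $\tilde w_i/|x_i|^q$, and call the resulting objective $\tilde F$ a *rational model at $x$*. Its value, gradient, and Hessian at $x$ are rational, and

$$|\tilde F-F|\le\chi\Phi.\tag{3.6}$$

The model is again of the form (1.1), with the same $f$ and $\mathcal F$. All the preceding lemmas therefore apply to it exactly.

**Proposition 3.1.** *Suppose that Assumption* 1.1 *holds, and that rational numbers $\Upsilon$ and $\eta>0$ with $F(x^0)\le\Upsilon-\eta$ are also given. Then a rational $x\in\mathcal F$ for which some strict local minimizer $x^*$ satisfies* (3.4) *can be computed in polynomial time.*

*Proof.* Put

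$$\Delta:=\Upsilon-f_{\rm low},\qquad\sigma_*:=3^{-n-1}\eta,\qquad\delta_*:=\frac{\epsilon\,\sigma_*}{256n^2\Delta},\qquad\xi:=10^{-3}\sigma_*\delta_*^3,\qquad\chi:=\frac\xi{4\Delta}.$$

These numbers have polynomial size. Let $\Omega:=\{y\in\mathcal F\mid\Phi(y)\le4\Delta\}$. By (3.6), every model differs from $F$ by at most $\xi$ on $\Omega$. The set $\Omega$ contains every feasible point at which $F$ or a model is at most $\Upsilon$. It also contains the ellipsoid $E$ of Lemma 3.2 around any such point.

*Rounding.* Points of $\Omega$ satisfy $|y_i|\le(4\Delta/\lambda_i)^{1/q}$. Within distance $2$ of $\Omega$ in the maximum norm, $F$ is $q$-Hölder with a constant of polynomial size. Hence there is a polynomially bounded integer $N\ge1$ such that, in this region, a displacement of maximum norm at most $2^{1-N}$ changes $F$ by at most $\xi$.

We round a rational feasible point $y$ to a vertex of the polytope

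$$\{y'\mid Ay'=b,\ \ \lfloor2^Ny_i\rfloor\le2^Ny_i'\le\lceil2^Ny_i\rceil\ \ \forall i\},$$

which contains $y$. This keeps zero entries zero, reverses no sign, and preserves feasibility. For $y$ within distance $1$ of $\Omega$, the size of the vertex is bounded by a fixed polynomial in the input size, whatever the size of $y$. If rounding creates a new zero, then the dimension of the cell drops, since $y'-y\in T(y)\setminus T(y')$.

*Implementation.* Run Algorithm 3.1 with the following changes.

(a) In step (1), take for $v$ an integer multiple of $\xi$ within $\xi$ of $(F(x)+\Upsilon)/2$.

(b) In iteration $j$, compute $s$, $B$, $d^j$, $\delta_j^2$, and $\bar\delta_j$ from a rational model $F_j$ at $z^j$.

(c) Evaluate $F$ at endpoints with error at most $\xi$. Jump to an endpoint if its computed value is at most $v+2\xi$, and round it.

(d) In step (4), use a slightly shorter rational step, whose result is within $2^{-N}$ of the exact Newton point, and round the result. If this creates a new zero, start a new round from the rounded point and count it as a jump.

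By (c), a jump lands at a value at most $v+4\xi$. If no jump is made along a chord, then $F>v+\xi$ at its endpoints, so the chord is $v$-trapped for every model. In particular, a failure of (3.2) still produces a jump. Each iteration takes polynomial time.

*Analysis.* We show by induction that $\sigma:=\Upsilon-v\ge\sigma_*$ in every round. Initially $\sigma\ge\eta/2-\xi\ge\eta/3$.

Suppose that $\sigma\ge\sigma_*$. By (a), $v-F(z^0)\ge\sigma-2\xi$. As long as $F(z^j)\le F(z^0)$, the values of $v-F$ and of $v-\tilde F$ at $z^j$ are at least $\sigma_*/2$ for every model $\tilde F$. Consequently $\bar\delta_j\ge\delta_*$.

Changing a number that is at least $\sigma_*/2$ by at most $2\xi$ changes twice its logarithm by at most $10\xi/\sigma_*$. Put $\zeta:=20\xi/\sigma_*=0.02\,\delta_*^3$. Lemma 3.1(i), applied to $F_j$, gives for the true barrier

$$\psi_v(z^{j+1})\le\psi_v(z^j)-\omega(\delta_j)+\zeta.\tag{3.7}$$

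Since $\delta_j>\delta_*$, we have $\omega(\delta_j)>\zeta$. Thus $F(z^j)$ decreases strictly throughout the round.

If iteration $j\ge1$ is completed and $\delta_{j-1}\le\frac14$, then Lemma 3.1(ii), applied to $F_{j-1}$, gives

$$\psi_v(z^{j+1})\ge\psi_v(z^{j-1})-\omega_*(\delta_{j-1})-\zeta.$$

Hence (3.5) holds with a total error of at most $3\zeta\le0.06\,\delta_{j-1}^3$. Lemma 3.3 still applies, and each round has at most $2+\log_{3/2}\log_2(1/\delta_*)$ iterations.

After a jump, $\sigma'\ge(\sigma-4\xi)/2-\xi\ge\sigma/3$. After a short round, (3.7) gives $v-F(z^1)\ge1.013(\sigma-2\xi)$, and so

$$\sigma'\ge\tfrac12\big(\sigma+1.013(\sigma-2\xi)\big)-\xi\ge1.006\,\sigma.$$

There are at most $n$ jumps, which completes the induction. Since $\sigma\le\Delta$, there are $O(n+\log(\Delta/\eta))$ rounds.

Termination in step (1) is exact. At termination in step (3), Lemma 3.2(i) shows that $F_j$ exceeds $F_j(z^j)$ on the relative boundary of $E$ by at least $\sigma_*\delta_*^2/2>2\xi$. Therefore $F>F(z^j)$ there. A minimizer of $F$ on $E$ satisfies (3.4) by Proposition 2.1. ☐

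It remains to remove the gap between $F(x^0)$ and $\Upsilon$. We do so by showing that $x^0$ either is already an acceptable output or can be improved by an amount of polynomial bit size.

**Theorem 3.2.** *Fix a rational $q\in(0,1)$. Given rational data for problem* (1.1), *a rational bound $f_{\rm low}$ as in Assumption* 1.1, *a rational $x^0\in\mathcal F$, and a rational $\epsilon\in(0,\frac12]$, one can compute in time polynomial in their total bit size a rational $x\in\mathcal F$ with the following property. There is a strict local minimizer $x^*$ of problem* (1.1) *such that*

$$\operatorname{sign}(x^*)=\operatorname{sign}(x),\qquad|x_i^*-x_i|\le\epsilon|x_i|\ \ \forall i,\qquad F(x^*)\le F(x)\le F(x^0).$$

*Proof.* If $T(x^0)=\{0\}$, return $x^0$. Otherwise choose rational numbers $s$ and $\Phi^+$ of polynomial size with

$$0<s\le\frac{q(1-q)}{48}\min_{i\in I(x^0)}\lambda_i|x_i^0|^q,\qquad\Phi^+\ge\Phi(x^0).$$

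Put

$$\delta':=\min\Big\{\frac\epsilon{4n},\frac s{256n^2\Phi^+}\Big\},\qquad\eta:=\frac{s\delta'^2}{100}.$$

Take a rational model $\tilde F$ at $x^0$ with $\chi=\min\{\frac12,\eta/(2\Phi^+)\}$. By (3.6), $|\tilde F-F|\le\eta$ at all points $x^0+d$ with $d\in T(x^0)$ and $\|d/x^0\|_\infty\le\frac12$. Form $B$, $\delta$, and $\bar\delta$ from $\tilde F$ at the level $\tilde F(x^0)+s$, whenever they are defined. Then $\bar\delta\ge\delta'$. There are three cases.

*Case* (a): (3.2) *fails.* Scale a violating direction $d$ so that $\|d/x^0\|_\infty=\frac12$. By (3.1), the Hessian $\tilde H$ of the model satisfies $d^T\tilde Hd\le s/8$. All binomial coefficients $\binom q{2k}$ with $k\ge1$ are negative, and $\binom q4\le-q(1-q)/12$. Expanding the powers and using $\tilde w_i\ge w_i/2$, we obtain

$$\frac{\tilde F(x^0+d)+\tilde F(x^0-d)}2-\tilde F(x^0)\le\frac12d^T\tilde Hd-\frac{q(1-q)}{192}\min_i\tilde w_i\le\frac s{16}-\frac s8\le-10\eta.$$

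Evaluate $F(x^0\pm d)$ with error at most $\eta$, and let $x^1$ be the point with the smaller computed value. Then $F(x^1)\le F(x^0)-6\eta$.

*Case* (b): (3.2) *holds and $\delta>\bar\delta$.* Lemma 3.2(ii) provides a rational feasible point $x^1$ with $\tilde F(x^1)\le\tilde F(x^0)-10\eta$. Hence $F(x^1)\le F(x^0)-8\eta$.

*Case* (c): (3.2) *holds and $\delta\le\bar\delta$.* By Lemma 3.2(i), $F\ge F(x^0)+98\eta$ on the relative boundary of $E$. By Proposition 2.1, a minimizer $x^*$ of $F$ on $E$ has the required properties with $x=x^0$. Return $x^0$.

In cases (a) and (b), compute a rational $\Upsilon\in[F(x^0)-\eta,F(x^0)]$. Then $F(x^1)\le\Upsilon-\eta$, and Proposition 3.1 applied to $x^1$ finishes the proof. ☐

## 4. Applications and limits.

In this section we apply the results to the usual sparse models and then show that two features of (1.1) cannot be dropped.

Assumption 1.1 holds for $\ell_q$-regularized least squares. It holds for the Markowitz model on the simplex [7, (4.1)] by compactness, and for the doubly regularized model with short sales [7, (4.2)] by strong convexity. For these models, Theorem 3.2 converts any rational feasible point into an approximation of a strict local minimizer without increasing the objective.

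Theorem 3.1 also applies to the augmented Lagrangian subproblems of [7] in the following setting: $\Phi$ is as in (1.1), the penalized constraints are linear equations, the easy set $\mathcal X$ is $\mathbb R^n$ or $\mathbb R^n_+$, and $f$ is quadratic with $f\ge f_{\rm low}$ on $\mathcal X$. For a multiplier $\mu$ and a penalty parameter $\rho$, one may take

$$\Delta=\Upsilon-f_{\rm low}+\frac{\|\mu\|^2}{2\rho}.$$

For a given initial gap $\eta$, the iteration bound therefore does not grow with $\rho$.

Penalties on linear forms are covered as well. Consider

$$
\begin{aligned}
&\min\quad f(y)+\sum_{i=1}^m\lambda_i|a_i^Ty-b_i|^q\\
&\ \text{s.t.}\quad\ Cy=c,\quad a_i^Ty\ge b_i\ \ (i\in\mathcal P),
\end{aligned}\tag{4.1}
$$

where $f$ is quadratic with Hessian $Q$ and $\lambda_i>0$.

**Corollary 4.1.** *Fix a rational $q\in(0,1)$, and let the data of* (4.1) *be rational. Suppose that a rational lower bound for $f$ on the feasible set is given, and that $Q$ is positive definite on*

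$$\mathcal N:=\{d\mid Cd=0,\ a_i^Td=0\ \ \forall i\}.$$

*Given a rational feasible $y^0$ and a rational $\epsilon>0$, one can compute in polynomial time a feasible point within distance $\epsilon$ of a strict local minimizer of* (4.1) *whose value is at most that of $y^0$.*

*Proof.* Put $x_i:=a_i^Ty-b_i$. As $y$ ranges over the solutions of $Cy=c$, the vector $x$ ranges over a rational affine subspace. On each fiber, $f$ has a unique minimizer $y(x)$. The map $y(\cdot)$ is affine and can be computed in polynomial time. For $y$ in the fiber of $x$,

$$f(y)=f(y(x))+\tfrac12(y-y(x))^TQ(y-y(x)),\qquad y-y(x)\in\mathcal N.$$

Thus $y(\cdot)$ maps strict local minimizers of (1.1), with quadratic term $f(y(x))$, to strict local minimizers of (4.1). Passing from $y^0$ to its image $x^0$ does not increase the objective. Apply Theorem 3.2. The relevant level set is contained in a ball whose radius has polynomial size, so a relative tolerance of polynomial size gives distance at most $\epsilon$ in $y$. ☐

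For example, the corollary applies to $\|Ky-c\|^2+\lambda\|Dy\|_q^q$ with $D$ a difference operator, provided that $\ker K\cap\ker D=\{0\}$.

In (1.1), the boundary of a cell always coincides with a singularity of $\Phi$. This is why a coordinate that reaches zero never has to be released. To see what happens otherwise, we use the following theorem of Fearnley et al. [11]. Given a rational quadratic polynomial $P$ and a rational $\tau>0$ in binary, it is CLS-complete to find $y\in[0,1]^n$ such that

$$y_i>0\ \Rightarrow\ \partial_iP(y)\le\tau,\qquad y_i<1\ \Rightarrow\ \partial_iP(y)\ge-\tau\qquad\forall i.\tag{4.2}$$

**Theorem 4.1.** *Fix a rational $q\in(0,1)$. For each of the following problems, with rational data and a convex quadratic $f$, it is CLS-hard to compute a point within a prescribed distance, given in binary, of a local minimizer:*

(i) *minimize $f(x)+\sum_i|x_i|^q$ over a box;*

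(ii) *minimize $f(x)+\sum_i(1+|x_i|)^q$ over a polytope $\{x\mid Ax=b,\ x\ge0\}$.*

*Proof.* Let $\kappa\ge1$ be a rational bound for the absolute row sums of $\nabla^2P$. Put

$$\gamma:=\frac{q(1-q)}\kappa,\qquad\theta:=\min\Big\{1,\frac{\gamma\tau}2\Big\},$$

$$\phi(t):=(1+\theta t)^q,\qquad\pi(t):=1+q\theta t-\tfrac12q(1-q)\theta^2t^2.$$

By Taylor's theorem, $|\phi'-\pi'|\le\theta^3/4$ on $[0,1]$.

For (i), use the box $[1,1+\theta]^n$, write $x_i=1+\theta y_i$, and set

$$f:=\gamma\theta^2P(y)-\sum_{i=1}^n\pi(y_i).$$

For (ii), use $2n$ nonnegative variables with $x_i+x_{n+i}=\theta$, write $x_i=\theta y_i$ for $i\le n$, and set

$$f:=\gamma\theta^2P(y)-\sum_{i=1}^n\big(\pi(y_i)+\pi(1-y_i)\big).$$

In both cases the feasible set is parametrized by $y\in[0,1]^n$. The function $f$ is convex because $\gamma\nabla^2P+q(1-q)I\succeq0$. The $i$th partial derivative of the objective with respect to $y$ differs from $\gamma\theta^2\partial_iP(y)$ by at most $\theta^3/2$. Hence every local minimizer $y^*$ satisfies (4.2) with $\tau/2$ in place of $\tau$.

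Let $\varrho:=\min\{\frac14,\tau/(4\kappa)\}$. A point within distance $\theta\varrho$ of a local minimizer yields $y$ with $\|y-y^*\|_\infty\le\varrho$. Replace the entries $y_i\le\varrho$ by $0$ and the entries $y_i\ge1-\varrho$ by $1$, and call the result $\hat y$. Then $\hat y_i>0$ implies $y_i^*>0$, and $\hat y_i<1$ implies $y_i^*<1$. Moreover,

$$\|\nabla P(\hat y)-\nabla P(y^*)\|_\infty\le2\kappa\varrho\le\tau/2.$$

Thus $\hat y$ satisfies (4.2). ☐

The positive results do not cover general smooth objectives or nonlinear constraints, such as the noise constraint in [7, (4.3)]. They also give no bound on the gap to the global minimum beyond that of the starting point. The practical performance of Algorithm 3.1 has not been tested.
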